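# Schauder's theorem for inward maps holds on epi-Lipschitzian sets and fails on L-retracts

Claude

*Autonomous unpublished manuscript*

**Abstract.** Let $M$ be a nonempty closed epi-Lipschitzian subset of a Banach space. Let $F$ be an upper semicontinuous map on $M$, with nonempty compact convex values and bounded range, which is compact or condensing, and inward in the sense of Clarke's tangent cone. We prove that the homology of $M$ is finitely generated and that $F$ has a fixed point if $\chi(M)\ne0$. If $M$ is connected and carries a single-valued map of this kind, the condition $\chi(M)\neq0$ is also necessary for all such maps to have fixed points. The existence theorem fails on L-retracts, although it is known to hold on the compact ones. We construct a bounded contractible L-retract in $\ell^2$ with a continuous compact inward map that has no approximate fixed point.

## 1. Introduction and results

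Let $M$ be a closed subset of a real Banach space $E$, with distance function $d_M$. A vector $v$ belongs to Clarke's tangent cone $T_M(x)$ if $d_M(y+tv)/t\to0$ as $y\to x$ in $M$ and $t\downarrow0$. Two classes of sets are commonly used in nonconvex equilibrium theory.

**Definition 1.** The set $M$ is *epi-Lipschitzian* if, near each of its points and up to a linear isomorphism, it coincides with the epigraph of a Lipschitz function. It is an *L-retract* if there are a constant $L$ and a continuous retraction $r$ of a neighborhood of $M$ onto $M$ such that $\|r(x)-x\|\le L\,d_M(x)$.

We write $\alpha$ for Kuratowski's measure of noncompactness.

**Definition 2.** Let $F$ be an upper semicontinuous map from $M$ to the nonempty compact convex subsets of $E$.

- $F$ is *inward* if $F(x)\cap(x+T_M(x))\neq\emptyset$ for every $x\in M$.
- $F$ is *compact* if $F(M)$ is relatively compact.
- $F$ is *condensing* if $F(M)$ is bounded and $\alpha(F(A))<\alpha(A)$ for every bounded $A\subset M$ with $\alpha(A)>0$.

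Compact maps are condensing.

An inward map on a compact convex set has a fixed point, by work of Halpern and Bergman [14], Browder and Fan. For convex sets, compactness can be moved from the set to the map, as in Schauder's theorem; see Deimling [11].

For compact nonconvex sets, convexity is replaced by a topological assumption. Epi-Lipschitzian subsets of $\mathbb R^n$ are treated in [6, 7], and the necessity of the assumption on the Euler characteristic in [8]. Ben-El-Mechaiekh and Kryszewski [3] proved the existence theorem on every compact L-retract with $\chi(M)\ne0$.

Czarnecki and Gudovich [10] characterized the epi-Lipschitzian subsets of Banach spaces with fixed point theory in view. In infinite dimension these sets are never compact, and the result they anticipate is one of Schauder type. The closest results known to us obtain compactness from the set [9], or from a semigroup leaving the set invariant [2]. The linear part of $F-I$ generates the semigroup $e^{-t}I$, which preserves only star-shaped sets. We settle the question for both classes of Definition 1.

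**Theorem 1** (Schauder theorem). *Let $M$ be a nonempty closed epi-Lipschitzian subset of a Banach space, and let $F$ be a condensing inward map on $M$.*

*(a) The singular homology $H_*(M;\mathbb Z)$ is finitely generated, so $\chi(M)$ is defined.*

*(b) If $\chi(M)\neq0$, there is $x\in M$ with $x\in F(x)$.*

*(c) If $M$ is connected, $\chi(M)=0$ and $F$ is single-valued, then $M$ carries a single-valued condensing inward map without fixed points. This map can be taken compact if $F$ is compact.*

*Remark 1.1.* Let $M=\{f\le0\}$, where $f$ is locally Lipschitz and $0\notin\partial f(x)$ on $\operatorname{bd}M$. Then $M$ is epi-Lipschitzian [10, Theorem 1]. By [5, Theorem 2.4.7], $F$ is inward as soon as each $x\in\operatorname{bd}M$ admits $y\in F(x)$ with $f^0(x,y-x)\le0$. Thus Theorem 1 applies to nondegenerate Lipschitz inequality constraints.

**Theorem 2** (counterexample). *There are a nonempty closed bounded set $M\subset\ell^2$, a continuous retraction $r:\ell^2\to M$, a constant $L$ and a continuous compact map $K:M\to\ell^2$ such that*
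$$\|r(x)-x\|\le L\,d_M(x)\quad(x\in\ell^2),$$
$$K(x)-x\in T_M(x),\qquad \|K(x)-x\|\ge1\quad(x\in M).$$

*Remark 1.2.* This set is contractible, so $\chi(M)=1$. As it is a retract of $\ell^2$, every continuous compact map of $M$ into itself has a fixed point. Theorem 2 shows that compactness cannot be moved from the set to the map in the theorem of [3], even for single-valued maps in Hilbert space. We do not claim that $K$ or $r$ is Lipschitz.

*Remark 1.3.* The proof of Theorem 1 follows the classical approach to the Poincaré–Hopf formula through flows. It uses Sadovskii's ultimate range and a maximality argument from the theory of condensing maps [1]. For related index theory of maps with attractors, see [16]. In the proof of Theorem 2, the spiral obstacles are modeled on the tunnels of Borsuk's acyclic continuum [4], and the retraction starts from a Dugundji partition of unity [13].

## 2. Proof of Theorem 1

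Let $B$ be the closed unit ball and $B(x,\delta)=x+\delta B$. A vector $v$ is *hypertangent* to $M$ at $x$ if, for some $\delta>0$,
$$(M\cap B(x,\delta))+tB(v,\delta)\subset M\qquad(0<t<\delta).\tag{1}$$
Denote the set of these vectors by $H_M(x)$. The graph of $H_M$ is open in $M\times E$. The vertical direction of a Lipschitz epigraph is hypertangent, and therefore $H_M(x)=\operatorname{int}T_M(x)\ne\emptyset$ by Rockafellar's theorem [5, Theorem 2.4.8]. In particular, $H_M(x)$ is convex and $T_M(x)+H_M(x)\subset H_M(x)$.

We shall replace $F-I$ by a hypertangent field whose flow deforms compact subsets of $M$ towards a finite-dimensional section. The perturbation need not be compact, so we first locate a compact set near which it can be controlled.

For a condensing map $G$ on $M$, let $C(G)$ be the closed convex hull of the union of all sets $S$ such that $S\subset\overline{\rm co}\,G(M\cap S)$. Both $C(G)$ and $\overline{\rm co}\,G(M\cap C(G))$ are such sets. Hence $C(G)$ is the largest one, and
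$$C(G)=\overline{\rm co}\,G(M\cap C(G)).$$
This forces $\alpha(M\cap C(G))=0$, so $C(G)$ is compact.

**Lemma 1.** *Let $C=C(G)$, and let $(A_n)$ be a decreasing sequence of bounded subsets of $M$ with*
$$A_{2n}\subset{\rm co}(C\cup G(A_n))+\delta_nB,\qquad\delta_n\to0.$$
*For every $\rho>0$, we have $A_n\subset C+\rho B$ for large $n$.*

**Proof of Lemma 1.** Call a set *sparse* if it is a union $\bigcup_nS_n$ of finite sets $S_n\subset A_n$. Given countably many sparse sets, a diagonal union gives a sparse set containing each of them up to finitely many points. So $\alpha$ attains its maximum over sparse sets, at some $S$.

The hypothesis provides a sparse set $S'$ such that, for every $\delta>0$, all but finitely many points of $S$ lie in ${\rm co}(C\cup G(S'))+\delta B$. Thus $\alpha(S)\le\alpha(G(S'))$. If $\alpha(S')>0$, this contradicts maximality. Hence $S'$ and $G(S')$ are relatively compact, and $\alpha(S)=0$.

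Every sequence $x_n\in A_n$ therefore has a cluster point. Consequently $A=\bigcap\overline{A_n}$ is compact, and each neighborhood of $A$ contains $A_n$ for large $n$. Upper semicontinuity gives $A\subset\overline{\rm co}(C\cup G(A))$. The maximality of $C$, applied to $A\cup C$, yields $A\subset C$. ∎

For $0<\eta\le1$, an *$\eta$-solution* for $G$ is a $C^1$ curve $x:[0,\infty)\to M$ such that
$$x'(t)+x(t)\in{\rm co}\big(C(G)\cup G(M\cap B(x(t),\eta))\big)+\eta B.$$

**Lemma 2.** *For every $\rho>0$ there is $\eta>0$ such that every $\eta$-solution stays in $C(G)+\rho B$ after a time depending only on a bound for $\|x(0)\|$.*

**Proof of Lemma 2.** Choose $R$ with $G(M)\subset(R-2)B$. Since $\|x(t)\|\le e^{-t}\|x(0)\|+R-1$, it suffices to consider solutions contained in $RB$.

Let $A_n$ be the set of points of $M$ within $1/n$ of some $x(t)$, where $t\ge n$ and $x$ is a $1/n$-solution contained in $RB$. The formula
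$$x(t)=e^{-n}x(t-n)+\int_{t-n}^te^{s-t}\big(x'(s)+x(s)\big)\,ds\qquad(t\ge2n)$$
shows that Lemma 1 applies, with $\delta_n=2Re^{-n}+3/n$. ∎

Since $M\cap C(F)$ is compact, there are $v_1,\dots,v_m\in B$ such that at least one of them is hypertangent at each point of $M$ close enough to $C(F)$. Put
$$G_\varepsilon=F+\varepsilon\,{\rm co}\{0,v_1,\dots,v_m\},\qquad C_\varepsilon=C(G_\varepsilon).$$
The compact sets $C_\varepsilon$ increase with $\varepsilon$. Apply Lemma 1 to $F$ and $A_n=M\cap C_{1/n}$. It follows that, for small $\varepsilon>0$, every $x\in M\cap C_\varepsilon$ admits a point $g\in G_\varepsilon(x)\subset C_\varepsilon$ with $g-x\in H_M(x)$. Fix such an $\varepsilon$.

Cover $M\cap C_\varepsilon$ by finitely many open balls of radius less than $\varepsilon$, centered at points $x_j$ of this set. Choose them, together with $g_j\in G_\varepsilon(x_j)$, so that $g_j-x\in H_M(x)$ for all $x\in M$ in the $j$th ball. Using a locally Lipschitz partition of unity, we obtain on their union a map $k_0$ with values in the polytope $P={\rm co}\{g_j\}\subset C_\varepsilon$. At points of $M$ it satisfies
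$$k_0(x)-x\in H_M(x),\qquad k_0(x)\in{\rm co}\,F(M\cap B(x,\varepsilon))+\varepsilon B.\tag{2}$$

Choose $\rho>0$ so that the balls cover $M\cap(C_\varepsilon+3\rho B)$, and put $N=M\cap(C_\varepsilon+\rho B)$. Now take $\eta$ from Lemma 2, applied to $G_\varepsilon$ and $\rho$. Since $H_M(x)$ is dense in $T_M(x)$, a locally finite partition of unity gives, in the same way, a locally Lipschitz map $k_1$ near $M$ with
$$k_1(x)-x\in H_M(x),\qquad k_1(x)\in{\rm co}\,F(M\cap B(x,\eta))+\eta B\qquad(x\in M).$$
Let $a:E\to[0,1]$ be Lipschitz, equal to $1$ on $C_\varepsilon+\rho B$ and to $0$ outside $C_\varepsilon+2\rho B$. Set $k=ak_0+(1-a)k_1$.

The field $k-I$ is hypertangent on $M$. By (1), its solutions starting in $M$ lie in $\operatorname{int}M$ at all positive times. Since $k$ is bounded on $M$, they define a continuous semiflow $\phi_t$ on $M$ for all $t\ge0$.

These solutions are $\eta$-solutions, so they eventually stay in $N$, uniformly for bounded sets of initial points. In particular, $N$ and $P$ are nonempty. Along an arc of solution contained in $N$,
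$$\phi_t(x)\in e^{-t}x+(1-e^{-t})P.\tag{3}$$
Let $E_0$ be the span of $P$, let $\pi$ be a bounded projection onto $E_0$, and put
$$D=\{x\in E_0\cap\operatorname{int}M\mid d_P(x)<\rho/2\}.$$
This set is bounded and open in $E_0$. By (3), $\phi_t(\overline D)\subset D$ for $t>0$.

**Lemma 3.** *The inclusion $D\subset M$ induces an isomorphism in homology. This homology is finitely generated, and $\deg(I-k,D,0)=\chi(M)$.*

**Proof of Lemma 3.** By (3), compact subsets of $M$ are uniformly attracted to $M\cap P$. They are therefore attracted to the compact set $\phi_1(M\cap P)\subset D$. For $x$ near the latter set, $\pi x\in D$ and $[x,\pi x]\subset M$.

Following the flow and then these segments deforms any compact subset of $M$ into $D$. Points of $D$ remain in $D$ during this deformation. Hence $H_*(M,D)=0$.

For $t>0$, the map $\phi_t:D\to D$ is homotopic to the identity, and its image lies in a finite polyhedron contained in $D$. So $H_*(D)$ is finitely generated. By the Lefschetz–Hopf theorem [12, VII.6], the fixed point index of a compact self-map of an open subset of $\mathbb R^n$ equals its Lefschetz number. Thus $\deg(I-\phi_t,D,0)=\chi(M)$.

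Finally, $(I-\phi_t)/t\to I-k$ uniformly on $\overline D$ as $t\downarrow0$. The limit has no zero on the boundary of $D$, because its zeros are fixed by $\phi_1$. ∎

This proves (a). If $\chi(M)\ne0$, then $k$ has a fixed point $x_\varepsilon\in D$. By (2),
$$x_\varepsilon\in{\rm co}\,F(M\cap B(x_\varepsilon,\varepsilon))+\varepsilon B.$$
For $\varepsilon\le1$, these points lie in the compact set $M\cap C_1$. Any cluster point as $\varepsilon\to0$ is a fixed point of $F$. This proves (b).

Under the assumptions of (c), $D$ is connected and the degree is zero. By Hopf's extension theorem [15, Chapter 5], a map of degree zero on a connected bounded open set can be changed on a compact subset so as to have no zero. So there is a continuous $p:E_0\to E_0$, with compact support in $D$, such that $k+p$ has no fixed point in $D$.

Take a continuous $b:E\to[0,1]$ equal to $1$ on the support of $p$ and to $0$ outside $\operatorname{int}N$. The map
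$$\widetilde F=(1-a)F+ak_0+b\,(p\circ\pi)$$
is inward and condensing, and it is compact if $F$ is.

Suppose $\widetilde F(x)=x$. If $x\notin N$, then $x\in{\rm co}(\{F(x)\}\cup C_\varepsilon)$, and maximality gives $x\in C_\varepsilon$, a contradiction. If $x\in N$, then $x\in E_0$ and $x=k(x)+p(x)$. Hence $x\notin D$ and $x=k(x)$. But then $x\in P$ and $x=\phi_1(x)\in D$, again a contradiction. This proves (c). ∎

## 3. Proof of Theorem 2

The points of $M$ will encode curves in $\mathbb C^3$ that keep turning about the origin, and $K-I$ will generate their translation in time. The curves obey a constraint that tightens with time. Each of them can be steered to a fixed circle if the constraint is delayed by a bounded amount. This bounded delay produces the constant $L$.

We write $A\lesssim A'$ when $A\le cA'$ for a constant $c$ fixed by the construction.

**The constraints.** Let $S$ be the unit sphere of $\mathbb C^2$, and let $\tau$ be a large number, to be fixed in Lemma 4. Define flows on $S$ and on $\mathbb C^2\times\mathbb C$ by
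$$\varphi_q(\xi)=e^{iq}\frac{(\xi_1+q\xi_2/\tau,\ \xi_2)}{|(\xi_1+q\xi_2/\tau,\ \xi_2)|},\qquad \Phi_q(s\xi,w)=(s\varphi_q(\xi),e^{iq}w)\quad(s\ge0).$$
The map
$$(a,b,c)\mapsto e^{i(a+c)}\frac{(a/\tau+ib,\ 1)}{|(a/\tau+ib,\ 1)|}$$
identifies $\mathbb R^2\times(-\pi,\pi)$ with an open subset of $S$. In these coordinates, $\varphi_q(a,b,c)=(a+q,b,c)$. This subset misses the circle $\{e^{iq}\xi_*\}$, where $\xi_*=(1,0)$.

For $l\ge0$, put $\rho_l=1-e^{-l}/4$ and consider the box
$$O_l=(-l-1,\rho_l)\times(-\rho_l,\rho_l)^2\subset S.$$
If $\xi\notin O_l$ and $0\le q\le l$, then $\varphi_q(\xi)\notin O_{l-q}$.

The set $S\setminus O_l$ has a contraction $h_l(\xi,\theta)$, $0\le\theta\le1$, from the identity to $\xi_*$, which is jointly continuous in $(l,\xi,\theta)$. To obtain it, contract the complement in $S$ of the point with coordinates $(0,0,0)$. Then push the points that fall in $O_l$ radially onto the boundary of the box.

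Let $\Pi=\{(v,w)\in\mathbb C^2\times\mathbb C\mid |v|\le4,\ |w|\le4\}$. Let $G_l$ be the set of $(v,w)\in\mathbb C^2\times\mathbb C$ such that
$$\max(|v|/4,|w|)>\rho_l\qquad\text{and}\qquad\big(|v|<2-\rho_l\ \text{ or }\ v/|v|\notin\overline{O_l}\,\big).$$
The set $\{(l,x)\mid x\in G_l\}$ is open, and $\overline{G_{l'}}\subset G_l$ for $l'>l$. A point $(v,w)$ with $|w|>1$ lies in every $G_l$ if $|v|<1$ or $v\in\mathbb C\xi_*$.

**Lemma 4.** *For $\tau$ large enough, one can associate with $l\ge\tau+1$, $x\in\Pi\cap G_l$ and $\zeta\in\mathbb C$, $|\zeta|=2$, a curve $P=P_{l,x,\zeta}:[0,\infty)\to\Pi$, depending continuously on these data, such that:*

- *$P(0)=x$, and $e^{-iq}P(q)$ is $\frac1{100}$-Lipschitz in $q$;*
- *$P(q)\in G_{l-q-1}$ for $0\le q\le\tau$;*
- *$P(q)=(0,\zeta e^{iq})$ for $q\ge\tau$.*

**Proof of Lemma 4.** Write $x=(s\xi,w)$ with $s\ge0$ and $\xi\in S$. Put $s'=\min(s,3(s-2)_+)$. Set
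$$\xi'=\xi_*\ \text{ if } s\le3/2,\qquad \xi'=h_l\big(\xi,(4-2s)_+\big)\ \text{ if } s\ge3/2.$$
Let $Z$ run affinely through
$$(s\xi,w),\quad(s'\xi,w),\quad(4\xi',w),\quad(4\xi',\zeta),\quad(0,\zeta),$$
spending time $\tau/4$ on each segment, and remain constant afterwards. These five points depend continuously on the data.

If $s<3$, then $|w|>\rho_l$; otherwise $s'=s$. Also, either $s'=0$ or $\xi'=\xi$. It follows that $Z(q)$ satisfies the conditions defining $G_l$, with $O_l$ in place of $\overline{O_l}$. Hence $P(q)=\Phi_q(Z(q))$ has the last two properties.

On $[0,\tau]$, $e^{-iq}P(q)$ is a Lipschitz function of $(q/\tau,Z(q))$, with a constant independent of $\tau$. The speed of $Z$ is at most $32/\tau$. This gives the first property for large $\tau$. ∎

**The curves.** Let $\mathcal S$ be the set of curves $y:\mathbb R\to\Pi$ for which $e^{-iq}y(q)$ is $\frac1{100}$-Lipschitz. It is convex, compact for locally uniform convergence, and invariant under the shifts $\sigma_hy=y(\cdot+h)$. Its elements are $7$-Lipschitz. Put $\mathcal S^*=\{y\in\mathcal S\mid |y(0)|\ge3/4\}$.

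A curve $W$ is *circular after $s$* if $W(q)=(0,\zeta(W)e^{iq})$ for $q\ge s$, with $\zeta(W)\in\mathbb C$. Let $\mathcal W\subset\mathcal S$ be the convex, shift-invariant set of eventually circular curves. It is separable for the seminorm $\|W\|_+=\sup_{q\ge0}|W(q)|$. The set
$$\mathcal O=\{W\in\mathcal W\mid \operatorname{Re}\zeta(W)>1,\ W(q)\in G_q\text{ for all }q\ge0\}$$
is open in $\mathcal W$ for this seminorm. It contains $W_*(q)=(0,2e^{iq})$. A map into $\mathcal O$ is called continuous if it is continuous both for $\|\cdot\|_+$ and in $\mathcal S$.

Put $c_0=2\tau+1$. Let $y\in\mathcal S$, $t\ge0$, $n\in\mathbb R$ and $l=(t+n)_++c_0$, and suppose that
$$y(q)\in G_{t+q}\quad(-t\le q\le n),\qquad y(n)\in G_l.\tag{4}$$
Define the *cut curve* $\Gamma=\Gamma(y,t,n)$ by
$$\Gamma(t+q)=y(q)\quad(q\le n),\qquad\Gamma(t+n+q)=P_{l,\,y(n),\,2e^{i(t+n)}}(q)\quad(q\ge0).$$

**Lemma 5.** *(a) $\Gamma(y,t,n)$ belongs to $\mathcal O$, equals $W_*$ after $t+n+\tau$, and depends continuously on $(y,t,n)$.*

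*(b) If $t,n\ge0$ and $W\in\mathcal O$ is circular after $t+n$, the segment from $W$ to $\Gamma(\sigma_tW,t,n)$ lies in $\mathcal O$.*

**Proof of Lemma 5.** For $0\le q\le\tau$ we have $l-q-1\ge t+n+q$, so (a) follows from Lemma 4.

In (b), the two curves agree up to time $t+n$. The construction of Lemma 4 then starts with $s=0$, so $\xi'=\xi_*$. At any later time $q$, both curves lie in the convex set $\{(v,w)\mid v\in\mathbb C\xi_*,\ \operatorname{Re}(e^{-iq}w)>1\}$. This set is contained in every $G_l$. ∎

**The compact coordinate.** We need a map of $\mathcal S$ into Hilbert space that is differentiable along the shift and very sensitive in the other directions.

Let $\nu\in\mathbb C^3$ be a unit vector. Call $s$ a *$\nu$-crossing* of $y\in\mathcal S$ if $\langle y(s),\nu\rangle$ is real and at least $1/4$. Since $|y'-iy|\le1/100$, the function $\operatorname{Im}\langle y,\nu\rangle$ then has slope at least $\frac14\cos1-\frac2{100}>\frac1{10}$ on $[s-1,s+1]$. So distinct $\nu$-crossings of $y$ are more than $1$ apart. Moreover, if $s$ and $\tilde s$ are $\nu$-crossings of $y$ and $\tilde y$ with $|s-\tilde s|\le1$, then
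$$|s-\tilde s|\le10\,|y(\tilde s)-\tilde y(\tilde s)|.\tag{5}$$

Suppose that $y\in\mathcal S^*$ and that $\nu$ is within $\beta\le10^{-3}$ of $y(0)/|y(0)|$. Then $|\operatorname{Im}\langle y(0),\nu\rangle|\le6\beta$, and $\operatorname{Re}\langle y,\nu\rangle>0.7$ on $[-0.1,0.1]$. Hence
$$y\text{ has a }\nu\text{-crossing }s\text{ with }|s|\le10\beta\text{ and }\langle y(s),\nu\rangle\ge1/2.\tag{6}$$

**Lemma 6.** *There are a continuous map $J:\mathcal S\to\ell^2$, an increasing sequence $n_k\ge k$ and numbers $0<\varepsilon_k\le\min\big(e^{-k},\frac1{100n_k}\big)$, $k\ge1$, with the following properties.*

*(a) $V(y)=\frac d{dh}J(\sigma_hy)|_{h=0}$ exists and is continuous on $\mathcal S$, and $\|V\|\ge1$ on $\mathcal S^*$.*

*(b) If $y,\tilde y\in\mathcal S^*$ and $\|Jy-J\tilde y\|<e^{-k}$, there is $h$ with $|h|\le2e^{-k}$ such that $|y(q)-\tilde y(q+h)|\le\varepsilon_k$ for $|q|\le n_k+1$. In particular, $J$ is injective on $\mathcal S^*$.*

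*(c) If $y,\tilde y\in\mathcal S$ and $|y-\tilde y|\le1/n_k$ on $[-n_k,n_k]$, then $\|Jy-J\tilde y\|\lesssim e^{-k}$.*

*(d) For $0\le l\le2n_k$, every point within $100\varepsilon_k$ of $\Pi\cap G_{l+1}$ lies in $G_l$.*

**Proof of Lemma 6.** Fix the following:

- a finite $10^{-3}$-net $\mathcal N$ of unit vectors of $\mathbb C^3$;
- a continuous $\kappa:\mathbb R\to[0,1]$, equal to $0$ below $1/3$ and to $1$ above $1/2$;
- a smooth $\omega:\mathbb R\to[0,1]$, supported in $(-1/2,1/2)$ and equal to $1$ on $[-1/4,1/4]$.

Put $\psi(s)=\omega(s)(1,s)\in\mathbb R^2$. For a continuous map $g$ from $\mathcal S$ to a Euclidean unit sphere, define
$$\widehat g(y)=\Big(\sum_{s}\kappa(\langle y(s),\nu\rangle)\,\psi(s)\otimes g(\sigma_sy)\Big)_{\nu\in\mathcal N},$$
where $s$ runs over the $\nu$-crossings of $y$.

Each sum has at most one nonzero term. Limits of crossings are crossings, and crossings with $\kappa>0$ persist under perturbation. So $\widehat g$ is continuous. Replacing $y$ by $\sigma_hy$ only replaces $\psi(s)$ by $\psi(s-h)$. Thus $\widehat g$ has a continuous derivative along the shift, and both $\widehat g$ and this derivative are bounded independently of $g$.

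Start with $g_0=1$. Given $g_0,\dots,g_{k-1}$, make three choices.

1. By uniform continuity, choose $n_k\ge k$, larger than its predecessors, so that $|y-\tilde y|\le1/n_k$ on $[-n_k,n_k]$ implies $\|\widehat g_j(y)-\widehat g_j(\tilde y)\|\le e^{-k}$ for all $j<k$.
2. By compactness, choose $\varepsilon_k$ satisfying the stated bound and (d).
3. Take a finite partition of unity on $\mathcal S$ such that two curves in the support of one function differ by at most $\varepsilon_k$ on $[-n_k-2,n_k+2]$. Let $g_k$ be the vector of square roots of these functions.

Set $J=(e^{-k}\widehat g_k)_{k\ge0}$. Property (c) and the regularity in (a) follow by summation.

For $y\in\mathcal S^*$, (6) gives $\nu\in\mathcal N$ and a crossing $s$ with $|s|\le1/100$ and $\kappa=1$. The corresponding component of $\widehat g_0(y)$ is $(1,s)$. Its derivative along the shift is $(0,-1)$, which completes (a).

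In (b), comparison of this component shows that $\tilde y$ has a $\nu$-crossing $\tilde s\in(-1/2,1/2)$ with $|\tilde s-s|\le2e^{-k}$. The $\nu$-component of $\widehat g_k(y)$ has norm at least $1$, and its distance to that of $\widehat g_k(\tilde y)$ is less than $1$. Hence $g_k(\sigma_sy)$ and $g_k(\sigma_{\tilde s}\tilde y)$ are not orthogonal. The two shifted curves therefore lie in a common support, and $h=\tilde s-s$ works. ∎

We next average nearby curves, after synchronizing them. Let $k$ be large. Let finitely many $y_j\in\mathcal S^*$ satisfy $\|Jy_j-Jy_m\|<e^{-k}$ for all $j,m$, and let $\lambda_j$ be convex weights. By Lemma 6(b), $|y_j(0)-y_m(0)|\lesssim e^{-k}$.

Let $\nu$ be the unit vector in the direction of $\sum\lambda_jy_j(0)$. By (6), each $y_j$ has a $\nu$-crossing $h_j$ with $|h_j|\lesssim e^{-k}$. It is the only one in $(-1/2,1/2)$, and it depends continuously on the weights. Put
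$$\bar y=\sum_j\lambda_j\,\sigma_{h_j}y_j\in\mathcal S.\tag{7}$$
This definition does not depend on $k$.

**Lemma 7.** *For every $j$, $|\bar y-\sigma_{h_j}y_j|\le71\varepsilon_k$ on $[-n_k,n_k]$. If $y\in\mathcal S$ equals $\bar y$ on $(-\infty,n_{k-1}]$, then $\|Jy-Jy_j\|\lesssim e^{-k}$.*

**Proof of Lemma 7.** Take $h$ from Lemma 6(b) for the pair $y_j,y_m$. Applying (5) to $y_j$ and $\sigma_hy_m$ gives $|h_m-h-h_j|\le10\varepsilon_k$. The curves are $7$-Lipschitz, so $\sigma_{h_j}y_j$ and $\sigma_{h_m}y_m$ differ by at most $71\varepsilon_k$ on $[-n_k,n_k]$. Averaging gives the first claim. The second follows from Lemma 6(c) with index $k-1$, and from $\|J\sigma_{h_j}y_j-Jy_j\|\lesssim|h_j|$. ∎

**The noncompact coordinate.**

**Lemma 8.** *There is a $\|\cdot\|_+$-continuous map $\Theta:\mathcal O\to\ell^2$, of constant norm at least $1$, with the following property. For every $W\in\mathcal O$ and every integer $m\ge0$ there is $\delta>0$ such that:*

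*(a) if $W'\in\mathcal O$ and $\|\Theta W'-\Theta W\|<e^{-m}$, then $\|W'-W\|_+\le\delta$;*

*(b) if $W'\in\mathcal W$ and $\|W'-W\|_+\le200\delta$, then $W'\in\mathcal O$ and $\|\Theta W'-\Theta W\|\lesssim e^{-m}$.*

**Proof of Lemma 8.** We construct continuous maps $\Theta_m$ into the unit sphere of $\ell^2$ by induction. Cover $\mathcal O$ by open balls of $\mathcal W$ so small that each concentric ball of $500$ times the radius lies in $\mathcal O$, and each $\Theta_j$ with $j<m$ oscillates on it by at most $e^{-m}$. Let $\Theta_m$ be the vector of square roots of a countable, locally finite, subordinate partition of unity. Put $\Theta=(e^{-m}\Theta_m)_{m\ge0}$.

Given $W$ and $m$, consider the finitely many functions of the $m$th partition that are positive at $W$. Let $\delta$ be twice the largest radius of their balls.

In (a), $\Theta_mW$ and $\Theta_mW'$ are not orthogonal, so $W'$ lies in one of these balls. In (b), both curves lie in the enlargement of the largest ball, and the estimate follows by summation. ∎

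**The set and the map.** In $H=\ell^2\oplus\ell^2$, define
$$\Psi(t,W)=\big(J(\sigma_tW),\ e^{-t}\Theta W\big),\qquad M=\overline{\Psi\big([1,\infty)\times\mathcal O\big)}.$$
The set $M$ is bounded. Since $J$ embeds the compact set $\mathcal S^*$, each $x\in M$ is uniquely of the form $(Jy,z)$ with $y\in\mathcal S^*$, and $y$ depends continuously on $x$. Put
$$K(Jy,z)=(Jy+V(y),\,0).$$
This map is continuous and compact, and $K(x)-x=(V(y),-z)$ has norm at least $1$.

For $h\ge0$, the continuous map $S_h(Jy,z)=(J\sigma_hy,e^{-h}z)$ sends $\Psi(t,W)$ to $\Psi(t+h,W)$. So it maps $M$ into $M$. By Lemma 6(a),
$$\frac{S_h(x')-x'}{h}\to K(x)-x\qquad\text{as } x'\to x \text{ in } M \text{ and } h\downarrow0.$$
Hence $K(x)-x\in T_M(x)$. It remains to construct the retraction.

**Lemma 9.** *For some $d_0>0$, there is a continuous map $u\mapsto(t(u),W(u))$ from $\Omega=\{0<d_M\le d_0\}$ to $[1,\infty)\times\mathcal O$ such that*
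$$\|\Psi(t(u),W(u))-u\|\lesssim d_M(u).$$
*The time after which $W(u)$ is circular is locally bounded above.*

**Proof of Lemma 9.** Write $d=d_M(u)$ and $T=-\log d$. Choose a locally finite partition of unity $(\lambda_j)$ on $H\setminus M$, and pairs $(t_j,W_j)\in[1,\infty)\times\mathcal O$, such that
$$\|\Psi(t_j,W_j)-u\|\le2d\qquad\text{whenever }\lambda_j(u)>0.$$
Only these active indices are considered below. Since $\Theta$ has constant norm at least $1$,
$$|e^{-t_j}-e^{-t_m}|\le4d.\tag{8}$$

Put $y_j=\sigma_{t_j}W_j$ and $k=\lfloor T\rfloor-2$, so that $4d<e^{-k}\lesssim d$. For small $d_0$, formula (7) defines $\bar y$, with $|h_j|\lesssim d$ and $|h_j|\le1/4$. Set
$$\bar t=\sum_j\lambda_j(t_j+h_j),\qquad\overline W=\sigma_{-\bar t}\,\bar y,$$
$$\mu=\bar t-T+c_1,\qquad t_*=T-c_1-c_0-4.$$
These quantities depend continuously on $u$. The large constant $c_1$ is fixed in Step 1. We then decrease $d_0$ so that $t_*\ge1$.

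Choose a continuous function $n=n(T)$ with $n_{k-1}\le n\le n_k$, by linear interpolation. By local finiteness, there is also a continuous function $N(u)\ge n$ such that $\bar y$ is circular after $N$.

*Step 1. If $\mu\le3$, then $\overline W\in\mathcal O$ and $\|\Psi(\max(1,\bar t),\overline W)-u\|\lesssim d$.*

Some active index, say $1$, has $t_1\le T-c_1+4$. Thus $\beta=de^{t_1}\le e^{4-c_1}$. For large $c_1$, (8) and comparison of the second coordinates give
$$|t_j-t_1|\lesssim\beta,\qquad\|\Theta W_j-\Theta W_1\|\lesssim\beta,$$
with constants independent of $c_1$. Fix $c_1$ so large that $|t_j-t_1|\le1/2$, and that some integer $m\ge0$ satisfies $\|\Theta W_j-\Theta W_1\|<e^{-m}\lesssim\beta$ for all active $j$.

Take $\delta$ from Lemma 8 for $W_1$ and $m$. Then $\|W_j-W_1\|_+\le\delta$. The positive number $t_j+h_j$ is a $\nu$-crossing of $W_j$, so by (5) it lies within $10\delta$ of $t_1+h_1$. Hence $|t_j+h_j-\bar t|\le20\delta$. It follows that
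$$\overline W=\sum_j\lambda_j\,\sigma_{t_j+h_j-\bar t}\,W_j\in\mathcal W,\qquad\|\overline W-W_1\|_+\le141\delta.$$
By Lemma 8(b), $\overline W\in\mathcal O$ and $\|\Theta\overline W-\Theta W_1\|\lesssim\beta$. Also $|\bar t-t_1|\lesssim\beta$, so
$$\|e^{-\bar t}\Theta\overline W-e^{-t_1}\Theta W_1\|\lesssim e^{-t_1}\beta=d.$$
Lemma 7 controls the first coordinate. Finally, $(1-\bar t)_+\lesssim d$, so replacing $\bar t$ by $\max(1,\bar t)$ adds an error $\lesssim d$.

*Step 2. If $\mu\ge0$, then $e^{-t_j}\lesssim d$ for all active $j$, and $(\bar y,t_*,n)$ satisfies (4).*

Some $t_j$ is at least $T-c_1-1$. By (8), all of them are at least $T-c_1-2$. Hence $t_j+h_j\ge t_*+c_0+1$, and
$$\sigma_{h_j}y_j(q)\in G_{t_*+c_0+q+1}\qquad(q\ge-t_*).$$
Since $t_*+c_0\le k\le n_k$, Lemmas 7 and 6(d) give $\bar y(q)\in G_{t_*+c_0+q}$ for $-t_*\le q\le n_k$. This implies (4).

*Step 3. Definition of $(t,W)$.*

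- For $\mu\le0$, take $t=\max(1,\bar t)$ and $W=\overline W$.
- For $0\le\mu\le1$, take $t=\bar t$ and $W=(1-\mu)\overline W+\mu\,\Gamma(\bar y,\bar t,N)$.
- For $1\le\mu\le2$, take $t=(2-\mu)\bar t+(\mu-1)t_*$ and $W=\Gamma(\bar y,t,N)$.
- For $2\le\mu\le3$, take $t=t_*$ and $W=\Gamma\big(\bar y,t_*,(3-\mu)N+(\mu-2)n\big)$.
- For $\mu\ge3$, take $t=t_*$ and $W=\Gamma(\bar y,t_*,n)$.

We check that these curves are defined and lie in $\mathcal O$. For $0\le\mu\le3$, Step 1 gives $\bar y(q)\in G_{\bar t+q}$ for $q\ge-\bar t$, and $\bar y(N)$ lies in every $G_l$. Moreover, $\bar t\ge t_*+c_0$. So (4) holds for every cut used in the three middle cases, and Lemma 5 applies. The first and last cases are covered by Steps 1 and 2.

The formulas agree at $\mu=0,1,2,3$. They therefore define a continuous map, and the time after which $W(u)$ is circular is locally bounded above.

For $\mu\le0$, the required estimate is Step 1. For $\mu\ge0$, the curve $\sigma_tW$ equals $\bar y$ on $(-\infty,n_{k-1}]$, so Lemma 7 controls the first coordinate. The second coordinate of $u$ has norm $\lesssim d$ by Step 2. So does that of $\Psi(t,W)$, because $t\ge t_*$. ∎

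**Lemma 10.** *The map $r_0(u)=\Psi(t(u),W(u))$ from $\Omega$ to $M$ is homotopic to a constant.*

**Proof of Lemma 10.** First move $t(u)$ linearly to $1$. Choose a continuous $N(u)\ge0$ after which $W=W(u)$ is circular. By Lemma 5(b), we can move $W$ linearly to $\Gamma(W,0,N)$. Next follow the path
$$s\mapsto\Gamma(\sigma_sW,0,N-s),\qquad0\le s\le N+\tau.$$
Condition (4) holds along this path, because $G_{s+q}\subset G_q$ and $W(N)$ lies in every $G_l$. The final curve equals $W_*$ on $[0,\infty)$, so the segment joining it to $W_*$ lies in $\mathcal O$. Composing these deformations with $\Psi$ gives the homotopy. ∎

Let $(r_\theta)_{0\le\theta\le1}$ be this homotopy, with $r_1\equiv\Psi(1,W_*)$. Define
$$r(u)=\begin{cases}u&\text{if }u\in M,\\ r_{(2d_M(u)/d_0-1)_+}(u)&\text{if }u\in\Omega,\\ \Psi(1,W_*)&\text{if }d_M(u)\ge d_0.\end{cases}$$
For $d_M(u)\le d_0/2$, Lemma 9 gives $\|r(u)-u\|\lesssim d_M(u)$. This also proves continuity at the points of $M$. Elsewhere,
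$$\|r(u)-u\|\le d_M(u)+\operatorname{diam}M\le\Big(1+\frac{2\operatorname{diam}M}{d_0}\Big)d_M(u).$$
Since $H$ is isometric to $\ell^2$, Theorem 2 is proved. ∎
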